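# Log-Determinant Generalization Bounds for Networks with Meromorphic Activations via a Heat-Kernel Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-counting generalization bounds charge a logarithmic cost for each of the $d$ weights. The Laplace approximation suggests charging only the directions that move the predictions, at a total cost equal to a log-determinant of the neural tangent kernel. That calculation treats the network as linear in its weights. We prove that it gives a valid bound, with no linearization error, when the kernel is evaluated at suitable random *complex* weights. The result covers networks built from arithmetic operations and entire functions, with no singularities at real weights. These include tanh, GELU and softmax networks of any depth. For bounded Lipschitz losses, the bound holds simultaneously for all unperturbed real weights, uses $n$ additional unlabeled inputs, and has no explicit dependence on $d$. The underlying inequality is an equality for linear models. For polynomial models of degree $D$, we also show that one Gaussian average of the log-determinant determines the metric entropy of the unit weight ball, up to universal constants and a factor $(d+D)^{O(D)}$ in the scale. With real Gaussian perturbations in place of complex ones, the generalization bound is false.

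## 1 Introduction

Let $S$ be a sample of $n$ i.i.d. observations $z=(x,y)$. For weights $w\in\mathbb R^d$, write $L(w)$ for the population risk and $\hat L(S,w)$ for the empirical risk. A worst-case generalization bound controls their difference for all $w$ at once, so it applies to every learning algorithm.

Anonymous (2027) derives such a bound from the data processing inequality (DPI). The worst hypothesis is spread uniformly over a small ball, and this auxiliary distribution is compared with a fixed prior. For a bounded loss that is $C$-Lipschitz in $w$, the result has order $\sqrt{d\log(C\|w\|\sqrt n)/n}$. It is easy to evaluate and tolerates very large $C$, but it is vacuous when $d\ge n$. That paper leaves open what other auxiliary distributions can achieve.

For a linear model with Gram matrix $K$, one replaces the ball by an ellipsoid. This turns the parameter count into a term of the form $\log\det(I+tK)$, which charges almost nothing for insensitive directions. For a nonlinear network these directions rotate as the weights move. An ellipsoid then leaves the set of networks with similar predictions, and that set may have exponentially small volume.

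We remove this obstacle by letting the auxiliary distribution leave the real hypothesis space. Over $\mathbb C^d$, the graph of the prediction map is a complex submanifold, and Brownian motion on it spreads at least as fast as on a flat space. Our contributions are as follows.

- We replace the parameter count by a squared weight norm plus an expected log-determinant of the tangent kernel at complex weights (Theorem 1). We assume a holomorphic extension of the network and a bounded Lipschitz loss. We need no bound on the width, the Hessian, or the Lipschitz constant in the weights.
- We prove a version for adaptively chosen inputs and sub-Gaussian noise that uses no unlabeled data (Theorem 2).
- We show that the log-determinant matches the metric entropy of every polynomial model, up to constants and a change of scale (Theorem 3).
- We derive the upper bounds from one sharp inequality, a non-asymptotic form of the Laplace approximation for complex Gaussian priors (Theorem 4).

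### 1.1 Related Works

The log-determinant is the Occam factor of MacKay (1992), which is used for model selection in deep learning (Immer et al., 2021). PAC-Bayes analyses exploit flat directions through Gaussian posteriors, either numerically (Dziugaite & Roy, 2017) or through a quadratic approximation of the loss (Yang et al., 2022). These certify randomized predictors.

Abbas et al. (2021) bound the generalization gap on a fixed ball by a Fisher determinant. They assume a bound on the derivative of the logarithm of the Fisher matrix, and their prefactor is exponential in $d$. Lemire Paquin et al. (2026) derandomize PAC-Bayes bounds using first- and second-order sensitivities. Kharel et al. (2026) give an effective dimension for nonlinear least squares that includes a residual curvature term. Li & Xu (2026) prove pointwise bounds from the feature spectra of all layers. Their analysis covers ReLU networks, which ours does not, whereas ours involves only the end-to-end Jacobian.

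Quantitative Sard theorems bound the covering numbers of polynomial images by singular values of the Jacobian (Yomdin & Comte, 2004). Their prefactors count components of algebraic sets in $\mathbb R^d$ and grow exponentially with $d$. Theorem 3 trades this prefactor for a change of scale and a constant factor in the entropy.

Our proof borrows several ideas. The heat-kernel comparison is due to Cheng, Li & Yau (1984), and we reprove the case we need. Klartag (2017) used martingales on complex-analytic sets to bound the Gaussian measure of their neighborhoods, and Lemma 4 is modeled on his decomposition of the Gaussian measure. Roy et al. (2024) proposed real diffusions in the Gauss–Newton metric as approximate posteriors. We also use a shadow sample (Catoni, 2007) and a single-draw change of measure (Blanchard & Fleuret, 2007). To our knowledge, the resulting inequality and its consequences are new.

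## 2 Main Results

We write $\|\cdot\|$ for the Euclidean norm, $A^*$ for the conjugate transpose, and $\mathcal{CN}(a,\Sigma)$ for the circular complex Gaussian law. Call $\Omega\subseteq\mathbb C^d$ *admissible* if there is a finite chain $\mathbb C^d=\Omega_0\supseteq\dots\supseteq\Omega_l=\Omega$ with $\Omega_j=\{v\in\Omega_{j-1}:q_j(v)\ne0\}$, where $q_j$ is holomorphic on $\Omega_{j-1}$. Finite intersections of admissible sets are admissible.

**Assumption 1** (Holomorphic Extension). *For each $x$, the network $f(\cdot,x):\mathbb R^d\to\mathbb R^c$ extends holomorphically to an admissible set $\Omega_x\supseteq\mathbb R^d$. Extended by zero outside $\Omega_x$, it is jointly measurable.*

Any finite computation using addition, multiplication, division and entire functions qualifies, provided no denominator vanishes at real weights. Each division contributes one $q_j$. This includes convolution, average pooling, softmax attention, and the tanh, sigmoid, SiLU and GELU activations. We call $f$ *entire* if $\Omega_x=\mathbb C^d$ for all $x$.

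**Assumption 2** (Bounded Lipschitz Loss). *The loss is $\ell(w,z)=\phi(f(w,x),y)$, where $\phi$ takes values in $[0,1]$ and is $\kappa$-Lipschitz in its first argument, with $\kappa>0$.*

For inputs $X=(x_1,\dots,x_m)$, let $\Phi_X(v)=(f(v,x_i))_{i\le m}$. Let $J_X$ be its Jacobian and $K_X=J_XJ_X^*$ the tangent kernel. Fix $w_0\in\mathbb R^d$ and $\beta,\eta>0$ before seeing the data.

**Definition 1** (Occam Complexity). *Let $B$ be a complex Brownian motion with $B_1\sim\mathcal{CN}(0,I_d)$. For $w\in\mathbb R^d$, let*
$$dW_t=\big(\beta I+\eta J_X(W_t)^*J_X(W_t)\big)^{-1/2}\,dB_t,\qquad W_0=w. \tag{1}$$
*Define, with values in $[0,\infty]$,*
$$\Lambda_X(w)=\mathbb E\log\det\Big(I+\tfrac\eta\beta K_X(W_1)\Big),\qquad \mathcal C_X(w)=\beta\|w-w_0\|^2+\Lambda_X(w).$$

Lemma 2 shows that the diffusion exists for all time and never meets a singularity.

**Theorem 1** (Log-Determinant Generalization Bound). *Suppose Assumptions 1 and 2 hold. Let $X$ consist of the inputs of $S$ and of an independent copy $S'$. For $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, every $w\in\mathbb R^d$ satisfies*
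$$|L(w)-\hat L(S,w)|\le\sqrt{\frac{2(1+\kappa^2/\eta)\big(\mathbb E_{S'}\,\mathcal C_X(w)+\log(\sqrt2/\delta)\big)}{n}}. \tag{2}$$
*If $f$ is entire, the diffusion may be replaced by Gaussian noise: for all $X$ and $w$,*
$$\Lambda_X(w)\le\mathbb E\log\det\Big(I+\tfrac\eta\beta K_X(w+\xi)\Big),\qquad\xi\sim\mathcal{CN}(0,I/\beta). \tag{3}$$

The labels of $S'$ do not enter the bound. For a given learning algorithm, one unlabeled sample and one run of (1) suffice.

**Corollary 1** (Single-Draw Certificate). *In the setting of Theorem 1, let $\hat w$ be computed from $S$, possibly using independent randomness. Run (1) from $\hat w$ and put*
$$\hat{\mathcal C}=\beta\|W_1-w_0\|^2-\beta\|W_1-\hat w\|^2+\log\det\Big(I+\tfrac\eta\beta K_X(W_1)\Big).$$
*With probability at least $1-\delta$ over all the randomness,*
$$|L(\hat w)-\hat L(S,\hat w)|\le\sqrt{\frac{2(1+\kappa^2/\eta)(\hat{\mathcal C}+\log(3/\delta))}{n}}+\sqrt{\frac{\log(4/\delta)}{2n}}.$$

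The same complexity applies to dependent data and unbounded responses.

**Assumption 3** (Sub-Gaussian Noise). *We have $c=1$ and $y_t=\mu_t+\varepsilon_t$. For some filtration $(\mathcal F_t)$, the pair $(x_t,\mu_t)$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.*

**Theorem 2** (Adaptively Chosen Inputs). *Suppose Assumptions 1 and 3 hold. Let $X_t=(x_1,\dots,x_t)$ and $g_s(w)=f(w,x_s)-\mu_s$. With probability at least $1-\delta$, for all $t\ge1$ and all $w\in\mathbb R^d$,*
$$\frac{\sqrt{2\eta}}{\sigma}\sum_{s\le t}\varepsilon_sg_s(w)\le\eta\sum_{s\le t}g_s(w)^2+\mathcal C_{X_t}(w)+\log\frac1\delta. \tag{4}$$
*In particular, take $\eta=1/(8\sigma^2)$. On this event, every $w$ whose squared training error is at most $\sum_{s\le t}\varepsilon_s^2$ satisfies*
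$$\sum_{s\le t}g_s(w)^2\le8\sigma^2\big(\mathcal C_{X_t}(w)+\log(1/\delta)\big).$$

This is a nonlinear counterpart of the self-normalized bound of Abbasi-Yadkori et al. (2011).

**Remark 1.** Let $c=1$, let $X$ contain $n$ inputs, and suppose $|f|\le b$ on a weight set $\mathcal W$. For any $k>0$, the proof of Theorem 2 with $\eta=k/n$ bounds the empirical Rademacher complexity by
$$\frac{kb^2+\sup_{w\in\mathcal W}\mathcal C_X(w)}{\sqrt{2kn}}.$$
If $f$ is entire and $\mathbb E\|\nabla f(w+\xi,x)\|^2\le M^2$ for all $x$ and $w\in\mathcal W$, then $\Lambda_X(w)\le d\log(1+kM^2/(\beta d))$. For bounded $\mathcal W$, the rate is therefore $n^{-1/2}$, with no factor of $\log n$.

We next compare the log-determinant with the actual size of the model. Fix $X$, and let $\mathcal B$ be the closed unit ball of $\mathbb R^d$. Let $\mathcal H(\epsilon)$ be the logarithm of the largest number of points of $\Phi_X(\mathcal B)$ at pairwise distances greater than $\epsilon$. Write $s_1(w)\ge s_2(w)\ge\cdots$ for the singular values of $J_X(w)$. With $\zeta\sim\mathcal{CN}(0,(d+1)I)$, define
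$$\mathcal E(\epsilon)=\mathbb E\log\det\big(I+\epsilon^{-2}K_X(\zeta)\big),\qquad\mathcal V(\epsilon)=\max_{w\in\mathcal B}\sum_j\log_+\frac{s_j(w)}{\epsilon}.$$

**Theorem 3** (Metric Entropy). *If $f$ is entire, then for all $\epsilon>0$,*
$$\mathcal H(\epsilon)\le15\,\mathcal E\big(\epsilon/(3d)\big)+4. \tag{5}$$
*If $f$ is a polynomial of degree at most $D\ge1$ in $w$, put $\tau=(5d+10D)^{2D+6}$. Then also*
$$\tfrac12\big(\mathcal E(\tau\epsilon)-1\big)\le\mathcal V(8d^2D^3\epsilon)\le\mathcal H(\epsilon)\le30\,\mathcal V(\epsilon/\tau)+19. \tag{6}$$

### 2.1 Discussion

Let $f$ be entire, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_X(w+\xi)$. For every integer $k\ge0$, (3) gives
$$\Lambda_X(w)\le\mathbb E\Big[k\log\big(1+\tfrac\eta\beta\lambda_1\big)+\tfrac\eta\beta\sum_{j>k}\lambda_j\Big].$$
The choice $k=d$ is a parameter count with logarithmic dependence on the size of the Jacobian. Smaller $k$ keeps that logarithmic dependence but pays it only for the leading directions.

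The expectation stands outside the log-determinant, and this matters. For $f(w,x)=(w^\top x)^q$, our term grows at most like $d\log\eta$ as $\eta\to\infty$. The averaged kernel $\mathbb EK_X(w+\xi)$ has the same rank as the family $\{x_i^{\otimes q}\}$, so its log-determinant can grow like $\binom{d+q-1}{q}\log\eta$. Averaging first measures the linear span of the model, while $\Lambda_X$ measures its tangent spaces.

## 3 The Heat-Kernel Framework and Comparison with Other Bounds

### 3.1 Proof sketch

A change-of-measure argument needs an auxiliary distribution that is close to the prior and nearly preserves the predictions of $w$. The following result bounds both costs together.

**Theorem 4** (Laplace Inequality). *Suppose Assumption 1 holds, and fix $X$ and $w$. Let $P$ be the law of $W_1$ and let $Q=\mathcal{CN}(w_0,I/\beta)$. Then $\mathbb E\,\Phi_X(W_1)=\Phi_X(w)$ and*
$$\mathrm{KL}(P\|Q)+\eta\,\mathbb E\|\Phi_X(W_1)-\Phi_X(w)\|^2\le\mathcal C_X(w). \tag{7}$$
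*Consequently, for every real vector $y$,*
$$-\log\int e^{-\eta\|\Phi_X(v)-y\|^2}Q(dv)\le\eta\|\Phi_X(w)-y\|^2+\mathcal C_X(w). \tag{8}$$
*If $\Phi_X$ is affine, (7) is an equality, and so is (8) at the minimizing $w$.*

The proof has three steps.

1. Holomorphic functions of $W_t$ have no Itô correction, so the predictions form a martingale (Lemma 2).
2. The process is Brownian motion on the rescaled graph of $\Phi_X$. Heat-kernel comparison bounds its density by an ambient Gaussian times the volume element of the graph (Lemma 3).
3. After division by the prior density, this volume element becomes the determinant in $\Lambda_X$.

For entire networks, adding conditionally circular noise to $W_1$ makes it exactly Gaussian. The log-determinant is subharmonic on complex lines, so the added noise can only increase its mean. This gives (3) (Lemma 4).

### 3.2 Comparison with the ball-based proof

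The proof of Anonymous (2027) restricts every direction to a radius set by the worst-case Lipschitz constant. Our process slows down only in the directions that currently change the predictions. Brownian motion on a real graph has a drift proportional to the mean curvature, which involves second derivatives of the network. A complex submanifold has zero mean curvature, which is why no Hessian appears in (7).

## 4 Examples

The claims in this section are proved in Appendix B.

### 4.1 Example 1: Polynomial networks of low numerical rank

Suppose Assumption 2 holds. Let $f(\cdot,x)$ be a polynomial of degree at most $D$ that is $M$-Lipschitz on $\mathcal B$, for every $x$. Suppose that for all $2n$ inputs and all $w\in\mathcal B$, at most $r$ singular values of the *real* Jacobian exceed $1/(\kappa\tau)$. Then, with probability at least $1-\delta$,
$$\sup_{w\in\mathcal B}|L(w)-\hat L(S,w)|\le2\sqrt{\frac{2+2r\log_+(\kappa M\tau\sqrt{2n})+\log(\sqrt2/\delta)}{n}}. \tag{9}$$
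This has the form of the parameter-counting bound, with $r$ in place of $d$. The parameter count enters only through $\log\tau=O(D\log(d+D))$. The $r$ sensitive directions may vary with $w$.

### 4.2 Example 2: A wide quadratic network

Let $w=(a,b)\in\mathbb R^{2H}$ and $f(w,x)=\sum_{j\le H}(a_jx_1+b_jx_2)^2$, with inputs in $\{e_1,e_2\}$. Take $\|a\|=1$ and $b=0$. Consider any rotation-invariant real prior, and any real auxiliary distribution that preserves both outputs to within $1/4$ with probability at least $1/2$. Their KL divergence is at least $\frac H4\log\frac43-\log2$. In contrast, with $\beta=1$, $w_0=0$ and $2n$ inputs,
$$\mathcal C_X(w)\le1+2\log\big(1+4\eta n(H+1)\big).$$
Passing to complex weights reduces the cost from linear to logarithmic in the width.

### 4.3 Example 3: Saturating units

Three natural simplifications of Theorem 1 fail.

**Proposition 1.** *Inequality (2) becomes false if $W_1$, in the definition of $\Lambda_X$, is replaced by:*

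1. *$w$ itself, even for entire networks;*
2. *$w$ plus real Gaussian noise of covariance $I/\beta$, even for entire networks;*
3. *$w+\xi$ with $\xi\sim\mathcal{CN}(0,I/\beta)$, for tanh networks.*

## 5 Limitation and Future Work

Assumption 1 excludes ReLU and normalization layers that involve square roots. Theorem 1 needs unlabeled inputs, and its norm term can dominate when the weights are far from $w_0$. For deep non-polynomial networks we give no a priori bound on $\Lambda_X$, and the right side of (3) can be infinite. Corollary 1 always returns a finite number, but it assumes exact simulation of (1). We have not evaluated it on trained networks. A certified discretization of the diffusion, and the optimal scale factor in Theorem 3, remain open.

## References

A. Abbas, D. Sutter, A. Figalli, and S. Woerner. Effective dimension of machine learning models. arXiv:2112.04807, 2021.

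Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. A data processing inequality framework for generalization bounds. Submitted to *ICLR*, 2027.

G. Blanchard and F. Fleuret. Occam's hammer. *COLT*, 2007.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56, 2007.

S.-Y. Cheng, P. Li, and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *American Journal of Mathematics*, 106, 1984.

G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.

A. Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. *Bulletin of the AMS*, 36, 1999.

A. Immer, M. Bauer, V. Fortuin, G. Rätsch, and M. E. Khan. Scalable marginal likelihood estimation for model selection in deep learning. *ICML*, 2021.

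O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 27, 1928.

A. Kharel, I. Kuzborskij, P. Rebeschini, and Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.

B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.

A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

D. J. C. MacKay. A practical Bayesian framework for backpropagation networks. *Neural Computation*, 4, 1992.

H. Roy, M. Miani, C. H. Ek, P. Hennig, M. Pförtner, L. Tatzel, and S. Hauberg. Reparameterization invariance in approximate Bayesian inference. *NeurIPS*, 2024.

R. Yang, J. Mao, and P. Chaudhari. Does the data induce capacity control in deep learning? *ICML*, 2022.

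Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

# Appendix

## A Proofs

### A.1 Preliminary Definitions and Auxiliary Results

Fix $X$ and drop it from the notation. Put $\Omega=\bigcap_i\Omega_{x_i}$ and
$$G=\beta I+\eta J^*J,\qquad u=\log\det\Big(I+\tfrac\eta\beta K\Big)=\log\det(G/\beta)\ge0.$$
The process (1) has covariations $d[W^a,W^b]=0$ and $d[W^a,\overline{W^b}]=(G^{-1})_{ab}\,dt$. Its generator is therefore
$$\mathcal A=\sum_{a,b}(G^{-1})_{ab}\,\partial_a\bar\partial_b.$$

The first lemma records the Donsker–Varadhan inequality and the DPI for a two-set partition, both standard.

**Lemma 1.** *For probability measures $P,Q$, a $P$-integrable function $g$ and an event $E$,*
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g,\qquad P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.$$

**Lemma 2** (No Exit). *From any starting point in $\Omega$, equation (1) has a unique strong solution that stays in $\Omega$ for all time. Both $W_t$ and $\Phi(W_t)$ are square-integrable martingales, and $\mathbb E\|\Phi(W_1)-\Phi(W_0)\|^2\le d/\eta$.*

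*Proof.* The coefficient $G^{-1/2}$ is smooth on $\Omega$. A unique strong solution therefore exists until the time $T$ at which it has left every compact subset of $\Omega$. Since $G^{-1}\preceq I/\beta$, on $\{T<\infty\}$ the process has finite quadratic variation and converges to a point $W_T\notin\Omega$.

Let $j$ be the first index with $W_T\notin\Omega_j$. Then $q_j$ is continuous at $W_T$ and vanishes there, so $\log|q_j(W_t)|\to-\infty$ as $t\uparrow T$. On $\Omega$, each $\log|q_j|$ is locally the real part of a holomorphic function, so $\mathcal A\log|q_j|=0$. Hence $\log|q_j(W_t)|$ is a continuous local martingale on $[0,T)$. It is a time-changed Brownian motion and almost surely does not tend to $-\infty$. There are finitely many indices $j$, so $T=\infty$ almost surely.

Itô's formula gives $d\Phi(W_t)=JG^{-1/2}dB_t$. The remaining claims follow from $G^{-1}\preceq I/\beta$ and $\operatorname{tr}(JG^{-1}J^*)\le d/\eta$. ∎

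**Lemma 3** (Heat-Kernel Comparison). *Let $\rho(v)=\beta\|v-w\|^2+\eta\|\Phi(v)-\Phi(w)\|^2$. The law of $W_1$ has a Lebesgue density that is at most $\pi^{-d}\det G(v)\,e^{-\rho(v)}$ on $\Omega$.*

*Proof.* Write $\rho=\|\Psi\|^2$, where
$$\Psi(v)=\big(\sqrt\beta\,(v-w),\ \sqrt\eta\,(\Phi(v)-\Phi(w))\big).$$
Let $A$ be the Jacobian of $\Psi$. Then $G=A^*A$ and $G_{ba}=\partial_a\bar\partial_b\rho$.

*Symmetry.* The identity $\partial_aG_{ji}=\partial_iG_{ja}$ gives
$$\sum_a\partial_a\big(\det G\,(G^{-1})_{ab}\big)=\det G\sum_{a,i,j}\partial_aG_{ji}\Big[(G^{-1})_{ij}(G^{-1})_{ab}-(G^{-1})_{aj}(G^{-1})_{ib}\Big]=0,$$
because the bracket is antisymmetric in $a$ and $i$. Thus $\mathcal A$ is in divergence form with respect to $\nu(dv)=\det G(v)\,dv$. It is one quarter of the Laplace–Beltrami operator of the Riemannian metric $e\mapsto e^*Ge$, whose volume measure is $\nu$. On any Riemannian manifold, complete or not, Brownian motion has a smooth symmetric transition density with respect to volume (Grigor'yan, 1999). Denote the density of $W$ by $p_t(\cdot,\cdot)$.

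*A supersolution.* We have $\mathcal A\rho=\operatorname{tr}(G^{-1}G)=d$. Since $A(A^*A)^{-1}A^*$ is an orthogonal projection,
$$\Gamma:=\sum_{a,b}(G^{-1})_{ab}\,\partial_a\rho\,\bar\partial_b\rho=\Psi^*AG^{-1}A^*\Psi\le\rho.$$
Hence $h_t=(\pi t)^{-d}e^{-\rho/t}$ satisfies
$$\mathcal Ah_t=\Big(-\frac dt+\frac\Gamma{t^2}\Big)h_t\le\Big(-\frac dt+\frac\rho{t^2}\Big)h_t=\partial_th_t.$$

*Comparison.* Start the diffusion at an arbitrary $v\in\Omega$, and let $s>0$. The process $h_{1+s-t}(W_t)$, for $0\le t\le1$, is a nonnegative local supermartingale. Therefore
$$\int p_1(v,a)h_s(a)\,\nu(da)\le h_{1+s}(v).$$
Substitute $a=w+\sqrt s\,z$ and let $s\downarrow0$. Since $\rho(w+\sqrt s\,z)/s\to z^*G(w)z$, Fatou's lemma gives
$$h_1(v)\ge p_1(v,w)\int_{\mathbb C^d}\pi^{-d}\det G(w)\,e^{-z^*G(w)z}\,dz=p_1(v,w).$$
By symmetry, $p_1(w,v)\le h_1(v)$. Multiplying by $\det G(v)$ proves the lemma. ∎

**Lemma 4** (Gaussian Domination). *If $f$ is entire, then $\mathbb Eu(W_1)\le\mathbb Eu(w+\xi)$ for $\xi\sim\mathcal{CN}(0,I/\beta)$.*

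*Proof.* Let $B'$ be an independent copy of $B$, and define
$$U_t=\int_0^t\big(\beta^{-1}I-G(W_s)^{-1}\big)^{1/2}dB'_s.$$
The continuous martingale $W+U-w$ has the same covariations as $\beta^{-1/2}B$. By Lévy's characterization, $W_1+U_1$ has the law of $w+\xi$. Conditionally on $B$, the law of $U_1$ is invariant under multiplication by $e^{i\theta}$.

By the Cauchy–Binet formula, $u=\log\sum_\alpha|m_\alpha|^2$, where the $m_\alpha$ are the minors of $\sqrt{\eta/\beta}\,J$ of all orders, including the constant $1$. These functions are entire, so $u$ is subharmonic on every complex line. Thus
$$u(W_1)\le\frac1{2\pi}\int_0^{2\pi}u(W_1+e^{i\theta}U_1)\,d\theta.$$
Take expectations, using $u\ge0$ and Tonelli's theorem. ∎

**Lemma 5** (From Real to Complex Weights). *Let $\Phi$ be a polynomial of degree at most $D$. For all $v\in\mathbb C^d$ and $t,\theta>0$,*
$$\log\det(I+tK(v))\le2\mathcal V(\theta)+d\,t\,\theta^2(1+4\|v\|)^{4D}.$$

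*Proof.* Bernstein's growth inequality implies that a univariate polynomial $q$ of degree at most $m$ satisfies $|q(z)|\le(1+2|z|)^m\max_{[-1,1]}|q|$ on $\mathbb C$.

Let $p$ be a vector-valued polynomial of degree at most $m$ on $\mathbb C^d$. Write $v=a_1e+ia_2e'$, with real unit vectors $e,e'$ and $0\le a_1,a_2\le\|v\|$. Apply the growth inequality in each variable to linear functionals of $p((z_1e+z_2e')/2)$, at $(z_1,z_2)=(2a_1,2ia_2)$. This gives
$$\|p(v)\|\le(1+4\|v\|)^{2m}\max_{\mathcal B}\|p\|.$$

Let $p_k$ be the vector of $k\times k$ minors of $J$, which has degree at most $kD$. On $\mathcal B$,
$$\|p_k\|^2\le\binom dk(s_1\cdots s_k)^2\le\binom dke^{2\mathcal V(\theta)}\theta^{2k}.$$
Consequently,
$$\det(I+tK(v))=\sum_{k=0}^dt^k\|p_k(v)\|^2\le e^{2\mathcal V(\theta)}\big(1+t\theta^2(1+4\|v\|)^{4D}\big)^d.$$
Take logarithms. ∎

### A.2 Proof of Theorem 4

The density of $Q$ is $(\beta/\pi)^de^{-\beta\|v-w_0\|^2}$. By Lemma 3, $P$-almost everywhere,
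$$\log\frac{dP}{dQ}(v)+\eta\|\Phi(v)-\Phi(w)\|^2\le u(v)+\beta\|v-w_0\|^2-\beta\|v-w\|^2. \tag{10}$$
The last two terms equal $\beta\|w-w_0\|^2+2\beta\operatorname{Re}\,(w-w_0)^*(v-w)$. By Lemma 2, $\mathbb EW_1=w$ and $\mathbb E\Phi(W_1)=\Phi(w)$. Integrating (10) against $P$ therefore gives (7).

For (8), apply Lemma 1 to $g=-\eta\|\Phi-y\|^2$. Then use (7) and
$$\mathbb E\|\Phi(W_1)-y\|^2=\|\Phi(w)-y\|^2+\mathbb E\|\Phi(W_1)-\Phi(w)\|^2.$$

If $\Phi$ is affine, $G$ is constant and $P=\mathcal{CN}(w,G^{-1})$, so (10) is an equality. If $w$ also minimizes the right side of (8), completing the square shows that $dP/dQ\propto e^g$. This is the equality case of Lemma 1. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Inequality (3) is Lemma 4. For (2), extend the loss by $\ell(v,z)=\phi(\operatorname{Re}f(v,x),y)$, and define
$$\Delta(v)=\hat L(S',v)-\hat L(S,v),\qquad Z=\int e^{n\Delta(v)^2/2}\,Q(dv).$$
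For fixed $v$, Hoeffding's lemma gives $\mathbb Ee^{t\Delta(v)}\le e^{t^2/(4n)}$. Set $t=\sqrt n\,g$ and average over a standard normal $g$. This gives $\mathbb Ee^{n\Delta(v)^2/2}\le\mathbb Ee^{g^2/4}=\sqrt2$, so $\mathbb EZ\le\sqrt2$.

Assumption 2 and the Cauchy–Schwarz inequality give
$$|\Delta(w)|\le|\Delta(v)|+\kappa\sqrt{2/n}\,\|\Phi(v)-\Phi(w)\|.$$
A second application of Cauchy–Schwarz yields
$$\frac n2\Delta(w)^2\le\Big(1+\frac{\kappa^2}\eta\Big)\Big(\frac n2\Delta(v)^2+\eta\|\Phi(v)-\Phi(w)\|^2\Big). \tag{11}$$
Integrate over $v\sim P$, and apply Lemma 1 and (7). For every $S$, $S'$ and $w$,
$$\frac n2\Delta(w)^2\le\Big(1+\frac{\kappa^2}\eta\Big)\big(\mathcal C_X(w)+\log Z\big).$$
Now average over $S'$. By Jensen's inequality, $\mathbb E_{S'}\Delta(w)^2\ge(L(w)-\hat L(S,w))^2$ and $\mathbb E_{S'}\log Z\le\log\mathbb E_{S'}Z$. By Markov's inequality, $\mathbb E_{S'}Z\le\sqrt2/\delta$ with probability at least $1-\delta$. This event does not depend on $w$, which proves (2).

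For Corollary 1, condition on $(S,S',\hat w)$ and let $r=dP/dQ$. The conditional mean of $e^{n\Delta(W_1)^2/2}/r(W_1)$ is at most $Z$. Hence, with probability at least $1-\delta/2$,
$$\tfrac n2\Delta(W_1)^2\le\log r(W_1)+\log(3/\delta).$$
Combining this with (10) and (11) at $v=W_1$ bounds $|\Delta(\hat w)|$ by the first term in the corollary. Since $\hat w$ is independent of $S'$, Hoeffding's inequality bounds $|L(\hat w)-\hat L(S',\hat w)|$ by the second term with probability at least $1-\delta/2$. ∎

### A.4 Proof of Theorem 2 and Remark 1

For complex $v$, put $g_s(v)=\operatorname{Re}f(v,x_s)-\mu_s$ and
$$F_t(v)=\frac{\sqrt{2\eta}}\sigma\sum_{s\le t}\varepsilon_sg_s(v)-\eta\sum_{s\le t}g_s(v)^2,\qquad Z_t=\int e^{F_t}dQ.$$
By Assumption 3 and Tonelli's theorem, $Z_t$ is a nonnegative supermartingale with $Z_0=1$. Ville's inequality gives $\sup_tZ_t\le1/\delta$ with probability at least $1-\delta$.

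Fix the data, $t$ and $w$, and construct $P$ from $X_t$. Since $\mathbb E_Pg_s=g_s(w)$ for $s\le t$,
$$F_t(w)\le\mathbb E_PF_t+\eta\,\mathbb E\|\Phi(W_1)-\Phi(w)\|^2\le\mathcal C_{X_t}(w)+\log Z_t, \tag{12}$$
where the second step uses Lemma 1 and (7). This proves (4).

For $\eta=1/(8\sigma^2)$, multiplying (4) by $4\sigma^2$ gives
$$2\sum_s\varepsilon_sg_s\le\tfrac12\sum_sg_s^2+4\sigma^2\big(\mathcal C_{X_t}(w)+\log(1/\delta)\big).$$
The condition on the training error says that $\sum_sg_s^2\le2\sum_s\varepsilon_sg_s$. The second claim follows.

For Remark 1, take $\mu_s=0$, $\sigma=1$ and independent random signs $\varepsilon_s$. Take the supremum of (12) over $\mathcal W$ and then the expectation, using $\mathbb E\log Z_n\le0$. The bound on $\Lambda_X$ follows from (3), Jensen's inequality and $\log\det(I_d+A)\le d\log(1+\operatorname{tr}A/d)$ for $A\succeq0$. ∎

### A.5 Proof of Theorem 3

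*Upper bound.* Choose $w_0=0$, $\beta=1/d$ and $\eta=8d/\epsilon^2$. For $w\in\mathcal B$, the density of $\mathcal{CN}(w,dI)$ relative to $\mathcal{CN}(0,(d+1)I)$ is
$$\Big(1+\frac1d\Big)^d\exp\Big(\frac{\|v\|^2}{d+1}-\frac{\|v-w\|^2}d\Big)\le e^{1+\|w\|^2}\le e^2.$$
Since $\eta/\beta\le(3d/\epsilon)^2$, inequality (3) gives $\mathcal C_X(w)\le1+e^2\,\mathcal E(\epsilon/(3d))$.

Let $w_1,\dots,w_N\in\mathcal B$ have images at pairwise distances greater than $\epsilon$. The events $E_i=\{v:\|\Phi(v)-\Phi(w_i)\|\le\epsilon/2\}$ are disjoint, so $Q(E_i)\le1/N$ for some $i$. Start (1) at this $w_i$. Lemma 2 and Markov's inequality give $P(E_i)\ge1/2$. By Lemma 1 and (7),
$$\tfrac12\log N\le\mathcal C_X(w_i)+\log2.$$
This proves (5).

*Lower bound.* This is the classical volume argument. Put $\theta=8d^2D^3\epsilon$, and assume $\mathcal V(\theta)>0$, since otherwise there is nothing to prove. Choose $w_*\in\mathcal B$ and $1\le k\le d$ with
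$$a:=s_1(w_*)\cdots s_k(w_*)=e^{\mathcal V(\theta)}\theta^k.$$
Let the columns of $U$ and $V$ be the leading $k$ left and right singular vectors of $J(w_*)$. The polynomial $p(w)=\det(U^\top J(w)V)$ has degree at most $kD$. It satisfies $p(w_*)=a$ and $|p|\le s_1\cdots s_k\le a$ on $\mathcal B$.

Kellogg (1928) proved that a real polynomial of degree at most $m$ satisfies $\max_{\mathcal B}\|\nabla p\|\le m^2\max_{\mathcal B}|p|$. Let $r=1/(4k^2D^2)$. The ball of radius $r$ about $(1-r)w_*$ lies in $\mathcal B$ and within distance $2r$ of $w_*$. Hence $p\ge a/2$ on this ball.

Consider $\psi(t)=U^\top\Phi((1-r)w_*+Vt)$ for $t\in\mathbb R^k$ with $\|t\|\le r$. Its Jacobian determinant is at least $a/2$. By Bézout's theorem, each value has at most $D^k$ nondegenerate preimages. The area formula shows that the image has volume at least $\frac a2(r/D)^k\omega_k$, where $\omega_k$ is the volume of the unit ball of $\mathbb R^k$.

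A maximal $\epsilon$-separated set is an $\epsilon$-cover. After projection by $U^\top$, the image of $\psi$ is therefore covered by $e^{\mathcal H(\epsilon)}$ balls of radius $\epsilon$. Comparing volumes,
$$e^{\mathcal H(\epsilon)}\ge\frac a2\Big(\frac r{D\epsilon}\Big)^k\ge\frac a{\theta^k}=e^{\mathcal V(\theta)}.$$

*Comparison of $\mathcal E$ and $\mathcal V$.* For $\xi_0\sim\mathcal{CN}(0,I)$,
$$\mathbb E\|\xi_0\|^{4D}=d(d+1)\cdots(d+2D-1)\le(d+2D)^{2D}. \tag{13}$$
Put $R=5d+10D$. Minkowski's inequality gives $\mathbb E(1+4\|\zeta\|)^{4D}\le R^{4D}$. Lemma 5 then yields, for every $\theta>0$,
$$\mathcal E\big(\sqrt d\,R^{2D}\theta\big)\le2\mathcal V(\theta)+1. \tag{14}$$
Both $\mathcal E$ and $\mathcal V$ are nonincreasing, and $\tau\ge8d^{5/2}D^3R^{2D}$. Taking $\theta=8d^2D^3\epsilon$ in (14) gives the first inequality in (6). Taking $\theta=\epsilon/\tau$ and using (5) gives the last. ∎

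## B Specialized Bounds for the Examples

**Example 1.** Take $w_0=0$, $\beta=1$ and $\eta=\kappa^2$. For $w\in\mathcal B$, (13) and Minkowski's inequality give
$$d\,\mathbb E(1+4\|w+\xi\|)^{4D}\le d(5d+10D)^{4D}\le\tau^2.$$
By (3) and Lemma 5 with $\theta=1/(\kappa\tau)$, we get $\mathcal C_X(w)\le2+2\mathcal V(1/(\kappa\tau))$. On $\mathcal B$, all singular values of $J_X$ are at most $M\sqrt{2n}$. Thus $\mathcal V(1/(\kappa\tau))\le r\log_+(\kappa M\tau\sqrt{2n})$, and (2) gives (9).

**Example 2.** The two outputs at real weights $(a',b')$ are $\|a'\|^2$ and $\|b'\|^2$. Preserving both to within $1/4$ forces $a'\ne0$ and $\|a'\|^2\ge3\|b'\|^2$. This event depends only on the direction of the weight vector. Under a rotation-invariant prior, its probability is therefore at most
$$\Pr(\chi\ge3\chi')\le\mathbb Ee^{(\chi-3\chi')/6}=(3/4)^{H/2},$$
where $\chi,\chi'$ are independent chi-squared variables with $H$ degrees of freedom. Lemma 1 gives the lower bound. For the upper bound, $K_X(w+\xi)$ has rank at most two and expected trace at most $8n(H+1)$. Apply (3) and Jensen's inequality.

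**Example 3 (Proposition 1).** Take $n\ge32$ and $d=4n$. Let $x$ be uniform on $\{e_1,\dots,e_d\}$ and let $y=1$. Put $\phi(t,y)=\min\{1,|t-y|/2\}$ and $f(w,x)=s(Mw^\top x)$. Use $s=\operatorname{erf}$ for parts 1 and 2, and $s=\tanh$ for part 3. Choose $w_0=0$, $\beta=\eta=1$ and $\delta=1/2$.

Given $S$, set $w_j=d^{-1/2}$ if $e_j$ occurs in $S$, and $w_j=-d^{-1/2}$ otherwise. Then $\|w\|=1$. At least three quarters of the inputs are unseen, so for large $M$ the generalization gap exceeds $1/2$ for every $S$.

The matrix $J^*J$ is diagonal. Since $\log(1+t)\le8t^{1/8}$,
$$u(v)\le8(2nM^2)^{1/8}\sum_j|s'(Mv_j)|^{1/4}\le8(2nM^2)^{1/8}\sum_jg(M\operatorname{Re}v_j).$$
For erf and real $v$, we take $g(a)=2e^{-a^2/4}$. For tanh and complex $v$, we take $g(a)=|\sinh a|^{-1/2}$, using $|\cosh(a+ib)|\ge|\sinh a|$.

Both functions $g$ are integrable and decay exponentially. Hence $u(w)\to0$ as $M\to\infty$. In parts 2 and 3, each $\operatorname{Re}v_j$ has density at most one, so the average of $u$ is $O(M^{-3/4})$. These limits are uniform in the samples. The modified right side of (2) therefore tends to
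$$\sqrt{2.5\,\big(1+\log(2\sqrt2)\big)/n}<1/2.$$
For large $M$, the modified bound fails for every sample. ∎
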